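# Unsupervised Feature Selection: The Optimal Trade-off between Running Time and Suboptimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ of the $n$ columns of a data matrix so that they reconstruct the others is a basic form of unsupervised feature selection. In polynomial time one can come within a factor $k+1$ of the best choice, and the best choice itself can be found by examining about $n^k$ subsets. Weighted A* search offers adjustable guarantees between these extremes, but the cost of a given guarantee has not been known. We give a weighting that guarantees the factor $k+1-s$ after about $n^s$ node evaluations, and we prove two matching lower bounds. The first is unconditional and determines, up to a constant factor, the number of evaluations needed by any search of finite precision. The second applies to all algorithms. If the factor $\theta k$ can be guaranteed in time $n^{(1-\theta-\epsilon)k}$, then satisfiability of Boolean formulas with $N$ variables and $N^{1.01}$ leaves can be decided in time $(2-\delta)^N$. Unless that is possible, every guarantee of order $o(k)$ has the same leading exponent as exhaustive search.

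## 1 Introduction

Let $X$ be an $m\times n$ matrix whose columns are features. For a set $S$ of columns let $P_S$ be the orthogonal projection onto their span, and define:

$$R_S=X-P_SX,\qquad \mathrm{Err}(S)=\|R_S\|_F^2,\qquad \mathrm{OPT}=\min_{|S|=k}\mathrm{Err}(S).$$

Computing a minimizer is the Column Subset Selection Problem (CSSP). An algorithm has *ratio* $\rho$ if it returns $k$ columns with error at most $\rho\cdot\mathrm{OPT}$.

Arai et al. (2016) applied Weighted A* to the CSSP, so that a user can ask for more accuracy and pay with more time. They proved bounds on the accuracy and measured the time experimentally. Their analysis allows an arbitrary nonnegative weighting function, and it leaves open which one is best. This raises the question studied here: how much time does a prescribed ratio require?

The answer is that each unit removed from the ratio $k+1$ costs a factor of about $n$.

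| Ratio | Cost | Scope of the lower bound |
|---|---|---|
| strictly between $k+1-s$ and $k+2-s$ | $\Theta\big(\binom ns/\binom ks\big)$ evaluations, for $2\le s\le k$ and $n\ge k^3$ | all finite-precision searches, unconditionally |
| $\theta k$, with $0<\theta<1$ | time $n^{(1-\theta\pm o(1))k}$ | all algorithms, conditionally |
| $o(k)$ | time $n^{(1\pm o(1))k}$ | all algorithms, conditionally |

The algorithm that attains these costs is simple. Most of the work is in the second row, where the reduction must create a gap linear in $k$ without losing even a constant factor in the exponent.

Section 2 reviews earlier work. Section 3 gives the algorithm. Sections 4 and 5 prove the two lower bounds.

## 2 The current state-of-the-art

Let $\mathrm{Err}_k^*$ be the squared error of the best rank-$k$ approximation of $X$. It is a lower bound on $\mathrm{OPT}$.

### 2.1 Polynomial-time algorithms

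Volume sampling gives expected error at most $(k+1)\mathrm{Err}_k^*$, and a flattened simplex shows that this factor cannot be reduced (Deshpande et al. 2006). Deshpande and Rademacher (2010) attain the bound deterministically. Osinsky (2023) attains it with a single SVD, and Cortinovis and Kressner (2024) give a randomized version. Since these results compare with $\mathrm{Err}_k^*$, their tightness does not limit how close one can get to $\mathrm{OPT}$.

### 2.2 Heuristic search

Arai, Maung, and Schweitzer (2015) search a graph whose nodes are the sets of at most $k$ columns. The children of a node have one more column. Their heuristic is:

$$f(S)=\min\{\|R_S-Z\|_F^2:\ \operatorname{rank}Z\le k-|S|\}.$$

It satisfies $\mathrm{Err}_k^*\le f(S)\le\mathrm{Err}(S')$ for every $k$-set $S'\supseteq S$, and it equals $\mathrm{Err}(S)$ when $|S|=k$. Arai et al. (2016) order the search by $f+\epsilon v$ with $v\ge0$. He et al. (2019) extend this to mixtures of selected and extracted features. These papers bound the error, but not the time needed to reach it.

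### 2.3 Lower bounds

The CSSP is NP-complete (Shitov 2017), and it is Unique-Games-hard to approximate within some constant (Çivril 2014). See Ipsen and Saibaba (2025) for a recent account. Related hardness results concern sparse regression (Gupte and Vaikuntanathan 2021) and finding many points in a subspace (Hardt and Moitra 2013). None of them determines the time as a function of the ratio.

Tight exponents used to be derived from the Strong Exponential Time Hypothesis (SETH) or from weighted clique hypotheses. The latter have been refuted (Alman and Vassilevska Williams 2026). Algorithms reported in 2026 also refute ETH and fixed-width SETH (see Kundu et al. 2026). We use none of these. Our conditional statements rest on the following assumption.

**Formula hypothesis:** There is no $\delta>0$ such that a randomized algorithm decides, in time $O((2-\delta)^N)$, the satisfiability of AND/OR/NOT formulas with $N$ variables and at most $N^{1.01}$ leaves.

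Such savings are known for formulas of linear size (Santhanam 2010). We know of none at size $N^{1.01}$. The 3-SAT bounds discussed by Kundu et al. reduce the exponent by logarithmic factors, which is not enough after converting such a formula to 3-SAT. The hypothesis is less studied than SETH was, so we state Theorem 3 as an unconditional reduction.

## 3 A weighted A* algorithm with a bound on its running time

Fix an integer $0\le s\le k$ and define:

$$f'(S)=\big(k+1-\max\{s,|S|\}\big)\,f(S).\qquad(1)$$

This has the form $f+v$ with $v\ge0$. The weight is constant down to depth $s$ and then decreases, as in the dynamic weighting of Pohl (1973).

> Start with the empty set in the fringe, and repeat:
> 1. Remove a fringe node $S$ of least $f'$, preferring larger sets in a tie.
> 2. If $|S|=k$, output $S$ and stop.
> 3. Evaluate the children of $S$ that have not been generated before, and add them to the fringe.

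Figure 1: Best-first search with the priority (1).

**Theorem 1:** The algorithm in Figure 1 has ratio $k+1-s$. It evaluates at most $\sum_{j\le s}\binom nj+(k-s)n$ nodes.

**Proof:** Let $S^*$ be optimal. Until termination, a largest generated subset $S$ of $S^*$ is in the fringe, and $f'(S)\le(k+1-s)\mathrm{OPT}$. The output has no larger priority, and its priority equals its error.

Consider the first removal of a node of size $s$. Up to then only sets of size at most $s$ have been generated. If $s<k$, Lemma 1 below shows that this node has a child of no larger priority. By the tie rule, the next node removed is one of its children. The same argument applies at each later step, so the search ends after $k-s$ expansions. ■

The lemma is the basic step of Osinsky (2023), restated for $f$.

**Lemma 1:** If $j=k-|S|\ge1$, then some child $S'$ of $S$ satisfies $j\,f(S')\le(j+1)f(S)$.

**Proof:** Write $R=R_S$. If $\operatorname{rank}R<j$, every child has $f=0$. Otherwise let the rows of $V$ be $j$ leading right singular vectors of $R$. Put $Z=RV^TV$ and $E=R-Z$. The columns of $V$ and $E$ satisfy $\sum\|V_i\|^2=j$ and $\sum\|E_i\|^2=f(S)$. Hence some $i$ has $V_i\ne0$ and $\|E_i\|^2/\|V_i\|^2\le f(S)/j$. Then $R_i\neq0$, so $i\notin S$.

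The matrix $Z+E_iV_i^TV/\|V_i\|^2$ has rank at most $j$, and its $i$th column is $R_i$. Since $EV^T=0$, its squared distance from $R$ is $f(S)+\|E_i\|^2/\|V_i\|^2$. This is an upper bound on $f(S\cup\{i\})$. ■

**Corollary 1:** The ratio $k+1-s$ can be attained with probability at least $1-1/e$ using $\lceil\binom ns/\binom ks\rceil+kn$ evaluations.

**Proof:** Evaluate $\lceil\binom ns/\binom ks\rceil$ random $s$-sets. With the stated probability one lies in $S^*$, so the best of them has $f\le\mathrm{OPT}$. From it, move repeatedly to a child of least $f$. The factors in Lemma 1 multiply to $k+1-s$. ■

In rational arithmetic, one can instead complete every $s$-set by applying the algorithm of Deshpande and Rademacher (2010) to its residual. This gives the same ratio in time $n^s|X|^{O(1)}$, where $|X|$ is the input length.

## 4 A matching bound for every search procedure

A *search of precision* $\delta>0$ learns about $X$ only by evaluating nodes. Evaluating $S$ returns some matrix within Frobenius distance $\delta\sqrt{\mathrm{Err}_k^*}$ of $R_S$. The search may visit nodes in any order, use randomness, and compute anything from the answers. It must work for all valid answers. Some limit on precision is needed, since an exact evaluation of the root reveals $X$.

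Each answer gives $\sqrt{f(S)}$ within a factor $1\pm\delta$. So for $\rho>k+1-s$ and small enough $\delta$, the algorithm of Corollary 1 has ratio $\rho$ in this model.

**Theorem 2:** Let $1\le s\le k$, $r=k+2-s$, $n\ge k+r$ and $1\le\rho<r$. For every $\delta>0$, a search of precision $\delta$ that attains ratio $\rho$ with probability at least $1/2$ needs, in the worst case, at least

$$\frac12\binom{n-r}{s}\Big/\binom ks-1$$

evaluations.

For $s\ge2$ and $n\ge k^3$ this matches Corollary 1 up to an absolute constant. In particular, any ratio below 2 requires a constant fraction of $\binom nk$ evaluations. The proof combines the simplex of Deshpande et al. (2006) with a hidden set, as in matroid oracle bounds (Jensen and Korte 1982).

**Proof:** Put $D=s-1$ and work in $\mathbb R^D\oplus\mathbb R^r$. Let $u_0=\mathbf 1,u_1,\dots,u_{r-1}\in\mathbb R^r$ be the values on $1,\dots,r$ of orthogonal polynomials of degrees $0,\dots,r-1$. Let $T$ multiply $u_0$ by $\beta>0$ and fix $u_0^\perp$. For $i\le n-r$ let $v_i=(1,i,\dots,i^{D-1})$.

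For each $k$-set $P\subseteq[n-r]$, the matrix $X_P$ has $r$ *simplex columns* $(0,Te_a)$ and $n-r$ *candidate columns*

$$\Big(v_i,\ \sum_{a=0}^{r-1}\eta^{a+1}c^P_{ia}u_a\Big).$$

Here $c^P_{ia}=c_{ia}$, except that $c^P_{i0}=0$ for $i\in P$. Choose integers $c_{ia}$ so that, for all $P$, the following square matrices are nonsingular:

1. The matrix with rows $(v_i,c_{i1},\dots,c_{i,r-1})$, $i\in P$.
2. The matrix with rows $(v_i,c^P_{i0},\dots,c^P_{i,j-1})$, $i\in L$, whenever $L\not\subseteq P$, $|L|=D+j$ and $1\le j<r$.

This is possible because each determinant is a nonzero polynomial in the $c_{ia}$. Indeed, any $D$ of the $v_i$ are independent, and in the second case some row keeps its entry $c_{i0}$.

Call a node $S$ a *hit* if it has at least $s$ candidate columns, all in $P$. We show that if $S$ is not a hit, then as $\eta\to0$ its span has a limit that does not depend on $P$.

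If $S$ has at most $D$ candidates, its columns converge to independent vectors. If it has $D+j$ candidates with $j\ge 1$, inverting the second matrix shows that their span converges to $\mathbb R^D\oplus F_j$, where $F_j=\operatorname{span}(u_0,\dots,u_{j-1})$. We have $TF_j=F_j$, and a nonzero vector of $F_j$ has more than $r-j$ nonzero entries. So $F_j$ is independent of the at most $r-1-j$ simplex columns in $S$, and the span of $S$ converges to the direct sum. In both cases $R_S$ has a limit $R_S^0$ that does not depend on $P$.

The columns in $P$ span $\mathbb R^D\oplus u_0^\perp$, so their error tends to $\beta^2$. A $k$-set that is not a hit falls into one of three cases.

- It has fewer than $D$ candidates. Its limiting error is at least $\lambda_{\min}(\sum v_iv_i^T)>0$.
- It has exactly $D$ candidates. The limiting normal is some $(0,T^{-1}e_a)$, and the limiting error is $r\beta^2/(1+(r-1)\beta^2)$.
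- It has more than $D$ candidates. The limiting span contains $\mathbb R^D$ and $u_0$, so the limiting error is 1.

Fix $\beta$ so small that all three values exceed $\rho\beta^2$. Note that $\mathrm{Err}_k^*$ has a positive limit. Then fix $\eta$ so small that, for all $P$, only hits have ratio $\rho$ and $R_S^0$ is a valid answer at every other node.

Run the search for $t$ evaluations with the answers $R_S^0$, and draw $P$ uniformly. Each evaluated node, and the output, is a hit with probability at most $\binom ks/\binom{n-r}s$. If none is a hit, this is a valid run on $X_P$ and it fails. Hence $(t+1)\binom ks/\binom{n-r}s\ge1/2$. ■

## 5 A matching exponent for all algorithms

We now allow the algorithm to read $X$ exactly.

**Theorem 3:** Fix $0<\theta<1$ and $c>0$. Suppose a randomized algorithm, given a rational matrix $X$ and a sufficiently large $k$, attains ratio $\theta k$ with probability $2/3$ in time $n^{c(1-\theta)k}|X|^{O(1)}$. Then for every $c'>c$, satisfiability of formulas with $N$ variables and at most $N^{1.01}$ leaves can be decided in randomized time $O(2^{c'N})$.

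We pass through a problem about linear equations. A *system* is a list of affine functions $\varphi_1,\dots,\varphi_M$ on $\mathbb R^D$ whose linear parts have rank $D$. The coefficients lie in a fixed real number field $K$. Put $\Psi=\sum\varphi_j^2$. Given integers $D\le\kappa<k$, the system is:

- *good* if some point with $\Psi\le1/k^2$ is the unique common zero of $k$ of the functions;
- *bad* if no point with $\Psi\le2$ is a zero of more than $\kappa$ of them.

**Proof of Theorem 3:** Take a small $\epsilon>0$ and put $\theta_0=\theta+\epsilon$. Lemma 3 below turns the formula into $2^{\epsilon N+o(N)}$ systems with $k+1-\kappa>\theta_0k$. Convert each to a matrix by Lemma 2, with $L=N$. Run the assumed algorithm on each matrix, and accept if some output has error below $1-1/k$.

A bad system has no such selection. For a good system, an output of ratio $\theta k$ has error at most $\theta/\theta_0+3/k$, which is below $1-1/k$ for large $N$. The decision is therefore correct with probability $2/3-o(1)$. The base-2 logarithm of the total time is at most

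$$\Big(\epsilon+\frac{c(1-\theta)}{1-\theta-2\epsilon}+o(1)\Big)N,$$

which is below $c'N$ when $\epsilon$ is small. ■

**Lemma 2:** From a system and an integer $L$ one can construct, in randomized time polynomial in $k$, $L$ and the input length, a rational matrix with $k+1$ rows and at most $M+k+1$ columns. With probability at least $1-2^{-L}$:

- if the system is good, then $\mathrm{OPT}\le1/(k+1-\kappa)+3/k^2$;
- if the system is bad, then $\mathrm{OPT}\ge1-1/k$.

**Lemma 3:** Fix $\theta_0,\epsilon>0$ with $\theta_0+\epsilon<1$. For a suitable $K$, a formula as in Theorem 3 can be turned, in randomized time $2^{\epsilon N+o(N)}$, into a collection of systems with $\operatorname{poly}(N)$-bit coefficients and

$$k=N^{0.9+o(1)},\qquad\kappa=k-\lfloor\theta_0k\rfloor,\qquad\log_2M\le\frac{(1+o(1))N}{(1-\theta_0-\epsilon)k}.$$

With probability $1-o(1)$, some system is good if the formula is satisfiable, and all are bad if it is not.

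**Corollary 2:** Ratio $\theta k$ is attainable in time $n^{(1-\theta)k}|X|^{O(1)}$. Under the formula hypothesis the coefficient $1-\theta$ cannot be reduced, and no ratio $o(k)$ is attainable in time $n^{(1-\epsilon)k}|X|^{O(1)}$ for any $\epsilon>0$.

**Proof:** Use Section 3 with $s=\lceil(1-\theta)k\rceil+1$, and Theorem 3 with $c<1$. For the last claim take $\theta<\epsilon$. ■

It remains to prove the two lemmas. We repeatedly use Cramer's rule, and the fact that a nonzero element of $K$ with $b$ bits has absolute value at least $2^{-O(b)}$.

### 5.1 From equations to columns

**Proof of Lemma 2:** Put $r=k+1-\kappa$. We regard columns as linear forms in

$$\omega=(\sigma,y',\xi,z)\in\mathbb R\times\mathbb R^{r-1}\times\mathbb R^D\times\mathbb R^{\kappa-D}.$$

Define $y_1,\dots,y_r$ by $\sum y_a=\sigma$ and $y_a-y_r=y'_a$. Let $\hat\varphi_j$ be $\varphi_j$ with its constant term multiplied by $\sigma$. The matrix $X_0$ has three types of columns:

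$$\text{I: } y_a,\qquad\text{II: }(z_a-\sigma)/k^2,\qquad\text{III: }\hat\varphi_j(\sigma,\xi)+\eta_1\langle h_j,z\rangle+\eta_2\langle h'_j,y'\rangle.$$

The entries of $h_j,h'_j$ are independent and uniform in $\{1,\dots,H\}$, where $H=2^{L+1}(M+k)^k$. Round the type III coefficients to rationals within $\eta_3$. Obtain $X$ from $X_0$ by dividing every row except the $\sigma$ row by $\beta$.

The numbers $\eta_1,\eta_2,\eta_3,\beta$ are chosen in this order, each sufficiently small. Polynomially many bits suffice, for the following reason. For a set of affine equations over $K$ there is a $\Lambda$ of polynomial bit length such that any point with residual $\varepsilon<1/\Lambda$ is within $\Lambda\varepsilon$ of an exact solution. Also, the forms have full rank when $\eta_1=\eta_2=\eta_3=0$. Hence $\|\omega\|\le\Lambda_0\|X_0^T\omega\|$, with $\Lambda_0$ of polynomial bit length and independent of the small parameters.

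*Good systems.* Take the $k$ type III columns whose functions vanish at the given point $\xi^*$. Before rounding, their coefficients on $(y',\xi,z)$ form a square matrix. Its determinant is a nonzero polynomial of degree at most $k$ in the random entries, so it vanishes with probability at most $k/H$.

Otherwise the unique common zero with $\sigma=1$ is $\omega=(1,0,\xi^*,0)$. There $\|X_0^T\omega\|^2\le1/r+2/k^2$, and rounding increases this value by at most $1/k^2$. The corresponding normal vector for $X$ has first coordinate 1, so its length is at least 1. This gives the stated bound.

*Bad systems.* Suppose a $k$-set $S$ has error below $1-1/k$. Take a unit vector orthogonal to $S$, and divide all but its first coordinate by $\beta$ to get $\omega$. Then $\|X_0^T\omega\|^2<1-1/k$. So $\|\omega\|\le\Lambda_0$ and $\sigma^2\ge1-\beta^2\Lambda_0^2\ge1-1/k$.

Rescale to $\sigma=1$. Now $\|X_0^T\omega\|^2<1$, and the forms in $S$ vanish at $\omega$. Since $\sum y_a=1$ and $\sum y_a^2<1$, at least two of the $y_a$ are nonzero. So $S$ has at most $r-2$ columns of type I. Fix $\kappa+1$ of its other columns, and let $j$ of these be of type II.

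If $j=0$, then $\kappa+1$ functions nearly vanish at $\xi$, and $\Psi(\xi)\le3/2$. For small $\eta_1$ they have a common zero with $\Psi\le2$. This contradicts badness.

If $j\ge1$, then $j$ coordinates $z_a$ equal 1. The other $\kappa+1-j$ columns give equations $\varphi_i(\xi)+\eta_1\langle h_i,z\rangle=0$ in the $\kappa-j$ remaining unknowns. Their coefficient matrix has a nonzero left null vector. For any one coordinate $a$ fixed at 1, this vector can be chosen independently of the entries $h_{ia}$. So the equations are consistent with probability at most $1/H$.

By a union bound, all such sets of equations are inconsistent, except with probability $2^{-L-1}$. For small $\eta_2,\eta_3$, however, $\omega$ satisfies them with residual below $1/\Lambda$. This is again a contradiction. ■

### 5.2 A code that tolerates multiplication

We will store a truth assignment in a real linear code. The code must correct nearly as many erasures as it has checks, and the checks must be sparse with small coefficients. It must also tolerate multiplication by a large space of functions. The construction is a Tanner code (Tanner 1981) with Reed–Solomon constraints on lines. Dinur, Liu, and Zhang (2023) use local constraints of this kind to obtain multiplication properties over finite fields.

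Let $Q$ be an odd prime, $\zeta=e^{2\pi i/Q}$ and $\mathcal O=\mathbb Z[\zeta+\zeta^{-1}]\subset\mathbb R$. Let $K$ be the fraction field of $\mathcal O$. The *size* of an element of $\mathcal O$ is its largest absolute coordinate in a fixed integral basis. Implied constants may depend on $Q$. The ring $\mathcal O$ contains

$$\mathrm{co}(j)=\zeta^j+\zeta^{-j},\qquad\mathrm{si}(j)=(\zeta^j-\zeta^{-j})/(\zeta-\zeta^{-1}).$$

Let $p$ be an odd prime that is a primitive root modulo $Q$. Then $\mathbb Z[\zeta]/p$ is a field in which $\zeta$ has order $Q$. Over this field $(\mathrm{co}(j),\mathrm{si}(j))$ is an invertible linear image of $(\zeta^j,\zeta^{-j})$. Write $\mathbb F=\mathcal O/p$ and $q=|\mathbb F|$. Let $\mathcal O_p$ consist of the elements of $K$ with denominator prime to $p$.

**Lemma 4:** Given $\theta_0,\epsilon$ as in Lemma 3, there is a $Q$ with the following property. Let $\nu$ be large and let $p\in[\nu,2\nu]$ be as above. Put $G=\mathbb Z_Q^\nu$, $B=\lceil2\nu/\theta_0\rceil$ and $k=B|G|$. Identify $[k]$ with $G\times[B]$, and call the first component of a position its *site*.

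In randomized time $\operatorname{poly}(k)$ one can construct codes $C_2\subseteq C_1\subseteq C_0\subseteq\mathbb R^k$ and an $\mathcal O$-module $U\ni1$ of functions of the site. The module has $O(|G|)$ generators, with values in $\mathcal O$ of size $O(1)$. With probability $1-o(1)$:

(a) Each code is defined by at most $(\theta_0+\epsilon)k$ linear checks. Each check has $O(\nu)$ nonzero coefficients, which lie in $\mathcal O$ and have size $O(p)$.

(b) Under coordinatewise multiplication, $U\cdot C_2\subseteq C_1$ and $U\cdot C_1\subseteq C_0$.

(c) Any $\lfloor\theta_0k\rfloor$ columns of the check matrix of $C_0$ are independent modulo $p$.

(d) Regard sites as evaluation functionals on the reduction of $U$ modulo $p$. The span of $j$ sites contains at most $j|G|^{0.1}$ sites.

**Proof:** Put $\delta=\epsilon\theta_0/48$ and $m=\lceil(\theta_0+\epsilon/2)B/\delta\rceil\ge2\nu/\delta$. Since $m/\nu$ is bounded independently of $Q$, we can choose $Q$ so that

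$$2Q^{-\delta/2}<1,\qquad\delta^2Q\ge3,\qquad(2/\delta^2)^m\le|G|^{0.1}.$$

Draw $m$ random nonzero directions $v_1,\dots,v_m\in G$. Except with probability $Q^\nu2^mQ^{-\delta m}=o(1)$, each nonzero $\alpha\in G$ is orthogonal to at most $\delta m$ of them.

Put $\tau=\lfloor\delta^2Q\rfloor$. Let $\mathcal A$ be the set of $\alpha$ with $\alpha\cdot v_j\in[-\tau,\tau]$ modulo $Q$ for all $j$. Split $\mathbb Z_Q$ into at most $2/\delta^2$ intervals of at most $\tau+1$ elements, and classify each $\alpha$ by the intervals containing its $m$ products. Taking differences within a largest class gives $|\mathcal A|\ge|G|^{0.9}$. Let $U$ be generated by $1$, $\mathrm{co}(\alpha\cdot x)$ and $\mathrm{si}(\alpha\cdot x)$, for $\alpha\in\mathcal A$.

Over $\mathbb Z[\zeta]/p$ these functions span $|\mathcal A|$ characters. So there are $|\mathcal A|$ independent sites, and every translate of this set is independent. Each translate meets the span of $j$ sites in at most $j$ sites. Averaging over translates proves (d).

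Consider all $m|G|/Q$ lines $L=\{x+tv_j:t\in\mathbb Z_Q\}$. For each line $L$ and each position $i$ whose site is on $L$, draw $w_{L,i}\in\mathcal O$ with coordinates uniform in $\{0,\dots,p-1\}$. For $y\in\mathbb R^k$ put

$$Y_L(t)=\sum_{i\text{ with site }x+tv_j}w_{L,i}\,y_i.$$

For $a=0,1,2$, let $C_a$ consist of those $y$ for which every $Y_L$ is orthogonal to the trigonometric polynomials of degree at most $\lceil\delta Q/2\rceil+a\tau$. We write these checks using $1$, $\mathrm{co}$ and $\mathrm{si}$. There are at most $(\delta+5\delta^2)Q$ checks per line, which gives (a). A function in $U$ has degree at most $\tau$ on each line, which gives (b).

For (c), fix a nonzero $y\in\mathbb F^k$ of weight at most $\theta_0k$. Let $Z$ be the set of sites in its support, and put $\mu=|Z|/|G|$ and $z_L=|Z\cap L|$. The values $Y_L(t)$ at sites of $Z$ are independent and uniform in $\mathbb F$. By the Vandermonde determinant, $y$ passes all checks of $C_0$ with probability at most $q^{-\Sigma}$, where $\Sigma=\sum_L\min(\delta Q,z_L)$.

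Averaging along $v_j$ is the projection onto the characters orthogonal to $v_j$. Parseval's identity therefore gives $\sum z_L^2\le Qm|Z|(\mu+\delta)$. Also $\sum z_L=m|Z|$. By Cauchy–Schwarz:

$$\Sigma\ge\sum_L\frac{\delta Q\,z_L}{\delta Q+z_L}\ge\frac{\delta Q(\sum z_L)^2}{\delta Q\sum z_L+\sum z_L^2}\ge\Big(\theta_0+\frac\epsilon2\Big)\frac{\mu k}{\mu+2\delta}.$$

If $\mu\le\theta_0/6$, then $\Sigma\ge3B|Z|$. For each value of $|Z|$ there are at most $|G|^{|Z|}q^{B|Z|}\le q^{2B|Z|}$ vectors. If $\mu>\theta_0/6$, then $\Sigma\ge(\theta_0+\epsilon/4)k$, and there are at most $2^kq^{\theta_0k}$ vectors in all. Since $q\to\infty$, the union bound is $o(1)$. ■

### 5.3 Testing a formula with a few polynomials

We begin the proof of Lemma 3. Take the least $\nu$ with $Q^\nu\ge N^{0.9}$. A suitable $p$ exists by the prime number theorem for arithmetic progressions. Apply Lemma 4, so that $k=N^{0.9+o(1)}$ and $q=\operatorname{polylog}N$.

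We construct polynomials that depend on an encoded assignment, determine whether it is satisfying, and have only $o(N)$ bits. Packing many tests together and enumerating the possible outcomes is an idea of Williams (2018) and Chen (2018), following Aaronson and Wigderson (2009).

**Cells.** Let $I\subseteq[k]$ be a set of $\dim C_2$ positions that determine a word of $C_2$. Then $|I|\ge(1-\theta_0-\epsilon)k$. Fix an integer $t\ge4/(\epsilon(1-\theta_0-\epsilon))$, and put

$$b=\lfloor\log_2q^t\rfloor,\qquad\ell=\lceil N/(b|I|)\rceil.$$

Let $a$ be a $k\times\ell$ matrix over $\mathcal O_p$, with rows $a_i$. Call its entries *cells*. Distribute the variables among the cells in $I\times[\ell]$, at most $b$ to a cell. Give each of these cells a *shift* in $\mathcal O/p^t$. To decode a cell, add its shift and apply a fixed surjection $\mathcal O/p^t\to\{0,1\}^b$. Every $a$ thus decodes to a truth assignment.

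**Variables as polynomials.** For $\beta$ in a residue system modulo $p^t$, let $L_\beta(z)=\prod_{\beta'\ne\beta}(z-\beta')/(\beta-\beta')$. Take $z\in\mathcal O_p$ with $z\equiv\beta''\pmod{p^t}$.

If $\beta''=\beta$, every factor is 1 modulo $p$. If not, $L_\beta(z)$ has $p$-adic valuation $v_p(z-\beta'')-v_p(\beta''-\beta)\ge1$. Here we used that the denominator of $L_\beta$ has the same valuation for all $\beta$. So each decoded bit is congruent modulo $p$ to a sum $L$ of these polynomials, evaluated at its cell.

Let $e=\lceil\log_2N\rceil$. Then $1-(1-L^e)^e$ gives the bit modulo $p^e$. This is modulus amplification (see Beigel and Tarui 1994). The degree is at most $q^te^2$, and the coefficients have valuation at least $-e_0$, where $e_0=tq^te^2=\operatorname{polylog}N$.

**Batches.** Cut the formula at $O(N^{0.99})$ gates into pieces with at most $N^{0.02}$ leaves. Enumerate the values at the cut gates, with the root set to true. Each piece becomes a constraint. Arrange the constraints in $O(N^{0.91})$ *batches* of at most $N^{0.08}$.

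Arithmetize the violation of each constraint, using products for AND and $1-z$ for NOT. Insert the bit polynomials by Horner's rule at the full degree bound, so that the shape of the expression does not depend on the shifts. Since $p^e>N$, the sum over a batch vanishes modulo $p^e$ exactly when all its constraints hold.

By series and parallel composition, this sum is the total weight of the source-to-sink paths in an acyclic multigraph whose edges carry constants or cells (Valiant 1979). The graph has at most $J=N^{0.1+o(1)}$ edges, and its paths have at most $d=N^{0.02+o(1)}$ edges.

Multiply every label by $p^{e_0}$, and put $E=e_0d+e$. If $\gamma_j$ is now the total weight of the paths with $j$ edges, the batch holds exactly when

$$\sum_{j\le d}p^{e_0(d-j)}\gamma_j\equiv0\pmod{p^E}.\qquad(2)$$

**Independent sites.** Put $R=\lceil N^{0.2}\rceil$. Draw five collections of $J$ independent random partitions of $[k]$ into *groups* of between $R$ and $2R$ positions. Call $a$ *honest* if its entries are in $\mathcal O$ with size below $p^t$, and each column lies in $C_2$ and sums to zero on every group.

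Fix a batch and a collection. If edge $j$ carries $p^{e_0}a_{ih}$, replace it by parallel edges carrying $-p^{e_0}a_{i'h}$. Here $i'$ runs over the other members of the group of $i$ in partition $j$. When the group sums vanish modulo $p^E$, this does not affect (2).

At most $2JR$ positions $i'$ are used. Given the earlier ones, each is uniform among at least $k-2R$ positions. By Lemma 4(d), their sites fail to be linearly independent with probability $O((JR)^2/|G|^{0.9})\le N^{-0.2}$. So for given cut values, with probability $1-o(1)$ every batch has a collection that makes its sites independent. Use that collection. If some batch has none, discard these cut values.

**Honest matrices are plentiful.** There are $q^{tk}$ vectors in $\mathcal O^k$ with all coordinates in $[0,p^t)$. On these, each of $k-|I|$ independent checks of $C_2$ takes at most $q^{t+3}$ values. The $kN^{-0.1+o(1)}$ group sums together take at most $q^k$ values. So at least $q^{t|I|-4k}$ of the vectors agree on all checks and sums.

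Subtracting one of them from the others gives honest columns. These have distinct residues modulo $p^t$ on $I$. Honest matrices therefore realize at least a fraction $q^{-4k\ell}\ge2^{-\epsilon N-o(N)}$ of all residue patterns on $I\times[\ell]$.

We try $Nq^{4k\ell}$ independent uniform choices of the shifts. With probability $1-o(1)$, a given assignment is decoded from an honest matrix under one of them.

**Slots.** Create a *slot* for each batch, and one for each pair of a group $\Gamma$ and a column $h$. The graph of the latter has a source-to-sink edge $a_{ih}$ for each $i\in\Gamma$, and its condition is $\gamma_1\equiv0\pmod{p^E}$. There are $O(N^{0.91})$ slots.

Put all graphs on a common vertex set $[V]$, with source 1 and sink $V$. Modulo $p^E$, the weighted adjacency matrix of each slot has the form

$$W(a)=A+\sum_{i=1}^k\Lambda_i\,a_i\,\Phi_i.\qquad(3)$$

Here $A\in\mathcal O^{V\times V}$, $\Lambda_i\in\mathcal O^{V\times1}$ and $\Phi_i\in\mathcal O^{\ell\times V}$, and every entry of $\Phi_i$, as a function of $i$, lies in $U$. To see this, write $\mathbf e_v$ for coordinate vectors and take $\Lambda_i=0$ unless stated otherwise.

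- For a group slot, take $A=0$, $\Phi_i=\mathbf e_h\mathbf e_1^T$, and $\Lambda_i=\mathbf e_V$ for $i\in\Gamma$.
- For a batch, put the constant edges in $A$. For an edge $v\to v'$ carrying $-p^{e_0}a_{ih}$, set $\Lambda_i=-p^{e_0}\mathbf e_{v'}$ and add $u\,\mathbf e_h\mathbf e_v^T$ to $\Phi$. Here $u\in U$ is, modulo $p^E$, equal to 1 at the site of $i$ and to 0 at the other sites used by the batch. It exists because these sites are independent modulo $p$.

Give the slots monic integer polynomials $\pi(x)$ of degree $O(\log N)$ that are distinct and irreducible modulo $p$. By the Chinese remainder theorem there are $A,\Lambda_i,\Phi_i$ over $\mathcal O[x]$ that reduce to the data of each slot modulo $(p^E,\pi)$. For $\Phi$ we interpolate the coefficients of the generators of $U$, so all its coefficients remain in $U$. The degrees are at most some $H=N^{0.91+o(1)}$, and the coefficients have $N^{0.02+o(1)}$ bits.

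Finally, add $p^E\sum_{h\le\ell}x^{H+h}\mathbf e_h\mathbf e_1^T$ to every $\Phi_i$. This changes no slot. It ensures that for any row vector $w$:

$$\text{the coefficient of }x^{H+h}\text{ in }w\,\Phi_i\,\mathbf e_1\text{ is }p^Ew_h.\qquad(4)$$

Now define $W(a)$ by (3) with these polynomial data, and put $\gamma_j(a)=\mathbf e_V^TW(a)^j\mathbf e_1$ for $0\le j\le d$. Call a tuple of polynomials $(\gamma_0,\dots,\gamma_d)$ *accepting* if it meets the condition of every slot modulo that slot's ideal $(p^E,\pi)$. We have shown:

**(A)** If $a$ is any matrix over $\mathcal O_p$ and $\gamma(a)$ is accepting, then $a$ decodes to a satisfying assignment.

**(B)** If $a$ is honest and decodes to a satisfying assignment with the chosen cut values, then $\gamma(a)$ is accepting.

For honest $a$, the tuple has $N^{0.02+o(1)}$ members, of degree $N^{0.93+o(1)}$, with coefficients in $\mathcal O$ of $N^{0.04+o(1)}$ bits. That is $N^{0.99+o(1)}$ bits in all. We enumerate all accepting tuples within these bounds.

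### 5.4 The equations

**Proof of Lemma 3:** We output one system for each choice of shifts, cut values and accepting tuple $\gamma$. There are $2^{\epsilon N+o(N)}$ choices.

Choose, in this order, a large integer $x_0$, a small rational $\alpha>0$, and a sufficiently small $\eta$ of the form $4^{-j}$. In this proof $O(\cdot)$ applied to a power of $\eta$ hides factors $2^{\operatorname{poly}(N)}$ that do not depend on $\eta$. Polynomially many bits suffice for the following two rules.

1. A polynomial over $K$ of description length $\operatorname{poly}(N)$, determined before $x_0$, that vanishes at $x_0$ is zero.
2. An element of $K$ with $\operatorname{poly}(N)$ bits, determined before $\eta$, that is $O(\eta^{1/2})$ is zero.

Evaluate all polynomial data at $x_0$. The unknown is $y\in C_1$, written in a basis over $K$. By Lemma 4(c), $D=\dim C_1\le\kappa$. Define the affine function $u=u(y)\in\mathbb R^V$ by

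$$u=\mathbf e_1+\eta\Big(Au+\sum_i\Lambda_iy_i\Big).\qquad(5)$$

A *label* is a row vector $w\in\mathcal O^\ell$ with entries of size below $p^t$. The system has one function for each position $i$ and label $w$, and one further function:

$$\varphi_{i,w}(y)=\alpha\,(y_i-w\,\Phi_i\,u),\qquad\psi(y)=\eta^{-d-1/2}\Big(u_V-\sum_{j\le d}\eta^j\gamma_j(x_0)\Big).$$

The labels $w=0$ give linear parts of full rank. There are $O(q^t)^\ell$ labels, so $\log_2M=(1+o(1))N/|I|$, as required.

*Satisfiable formulas.* With probability $1-o(1)$, some enumerated choice has $\gamma=\gamma(a)$ for an honest $a$ as in (B). Put

$$u=(\mathrm{Id}-\eta W(a))^{-1}\mathbf e_1,\qquad y_i=a_i\Phi_iu.$$

Then $y\in C_1$ by Lemma 4(b), and (5) holds. The $k$ functions $\varphi_{i,a_i}$ vanish at $y$. Their joint linear part is $\alpha(\mathrm{Id}+O(\eta))$, so they have no other common zero. Expanding $u$ in powers of $\eta$ gives $\psi(y)=O(\eta^{1/2})$. Since $\|u\|\le2$, a choice of $\alpha$ independent of $\eta$ makes $\sum\varphi_{i,w}(y)^2\le1/(2k^2)$. The system is good.

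*Unsatisfiable formulas.* Suppose some system is not bad. Then there is a $y\in C_1$ with $\Psi(y)\le2$ at which at least $\kappa$ of the $\varphi_{i,w}$ vanish. We derive a satisfying assignment.

The labels $w=0$ give $|y_i|\le2/\alpha$. So $u=\mathbf e_1+O(\eta)$, and each vanishing function gives

$$y_i=w\,\Phi_i\,\mathbf e_1+O(\eta).\qquad(6)$$

If two labels satisfy (6) for the same $i$, they are equal by rule 2, rule 1 and (4). So there is a set $T$ of at least $\kappa$ positions, each with one label $w_i$ whose function vanishes.

Apply to (6) a basis of the linear checks satisfied by the restriction of $C_1$ to $T$. By the two rules, each check annihilates the vector of polynomials $(w_i\Phi_i\mathbf e_1)_{i\in T}$. By (4), it annihilates each column of the matrix with rows $w_i$.

Hence this matrix extends to a $k\times\ell$ matrix $a$ with columns in $C_1$. At most $\lfloor\theta_0k\rfloor$ rows are new. By Lemma 4(c) they are determined by a square linear system whose determinant is a unit modulo $p$. So $a$ has entries in $\mathcal O_p$, with $\operatorname{poly}(N)$ bits independently of $x_0$ and $\eta$.

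By Lemma 4(b), the vector $(y_i-a_i\Phi_iu)_i$ lies in $C_0$. It vanishes on $T$, so it is zero by Lemma 4(c). This is the uniqueness argument of Welch and Berlekamp (1986). Equation (5) now reads $u=\mathbf e_1+\eta W(a)u$. Since $|\psi(y)|\le2$,

$$\sum_{j\le d}\eta^j\big(\gamma_j(a)-\gamma_j\big)(x_0)=O(\eta^{d+1/2}).$$

Apply rule 2 for $j=0,1,\dots,d$ in turn, and then rule 1. This gives $\gamma(a)=\gamma$, which is accepting. By (A) the formula is satisfiable, a contradiction. ■

## 6 Concluding remarks

One way to reach the ratio $k+1-s$ is to guess $s$ columns of an optimal selection and complete them greedily. The guess is the analogue of information-set decoding (Prange 1962), and the weighting (1) lets best-first search carry out this plan while pruning. Theorems 2 and 3 show, in their respective settings, that the worst-case cost of this plan cannot be substantially reduced.

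The results have limits. Theorem 2 restricts the precision of the search. Corollary 2 depends on the formula hypothesis and determines only the leading term of the exponent. Its hard instances have $k$ polylogarithmic in $n$, so the exact exponent for unrestricted algorithms at a fixed $k$ remains open.

Both constructions also use very ill-conditioned selections. They are therefore consistent with the short running times observed by Arai et al. (2016), and they indicate that an explanation of those times has to use properties of the data.
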